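# Minimax Estimation of a Variance: The Cutoff for Linear Rules and the Size of the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variance of an unknown distribution on $[0,1]$ is to be estimated from a sample of size $n\ge2$. Ferguson and Kuo (1994) showed that a linear function of the sample variance is minimax for $n=2,3,5,6,\ldots,13$ under squared error loss, and for $n=2,\ldots,11$ under squared error divided by the variance. We prove that both lists are complete. The proof is analytic for $n\ge32$ and uses their published moment computations for smaller $n$. We also show that, as $n\to\infty$, the maximum risk of the best linear rule exceeds the minimax risk by $\exp\{-\frac18\sqrt n\log n+O(\sqrt n)\}$ under the first loss and by $\exp\{-\frac14\sqrt n\log n+O(\sqrt n)\}$ under the second. For all sufficiently large $n$, no polynomial in the observations of degree at most $(\sqrt n\log n)/100$ is minimax. The same statements hold when the distribution is known to be Bernoulli.

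*AMS subject classifications.* Primary 62C20; Secondary 62C15, 62G05.

*Key words and phrases.* Minimax risk, equalizer rule, binomial variance, Hankel determinant, hypergeometric equation.

## 1. Introduction and Summary.

We determine all sample sizes at which a linear function of the sample variance is a minimax estimate of the variance of a distribution on $[0,1]$, and we measure how far the best linear rule falls short in large samples.

For the mean of such a distribution, the sample size causes no difficulty. Hodges and Lehmann (1950) found a linear function of the sample mean that has constant risk on the Bernoulli distributions, is Bayes for a beta prior, and is minimax for every $n$.

The variance behaves differently. Let $X_1,\ldots,X_n$, $n\geq 2$, be a sample from $F$ on $[0,1]$, let $\theta$ be the variance of $F$, and let $\tilde\theta_n=\sum(X_j-\overline X_n)^2/(n-1)$. The two losses are

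$$L_1(F,\hat\theta)=(\hat\theta-\theta)^2,\qquad L_2(F,\hat\theta)=(\hat\theta-\theta)^2/\theta,$$

where $\theta>0$ is required under $L_2$. In the *nonparametric problem* $F$ is otherwise arbitrary, and in the *binomial problem* $F$ is Bernoulli. Denote the minimax risks of these problems under $L_i$ by $V_{i,n}$ and $V^\circ_{i,n}$ respectively. An estimator is called *linear* if it is an affine function of $\tilde\theta_n$. Put

$$s_n=\sqrt{\frac{4n-6}{n(n-1)}},\qquad a_n=\frac1{1+s_n},\qquad b_n=\frac{a_n}{2ns_n}.$$

Ferguson and Kuo (1994) studied the rules $\delta_{1,n}=a_n\tilde\theta_n+b_n$ and $\delta_{2,n}=a_n\tilde\theta_n$. On the Bernoulli distributions these have, under $L_1$ and $L_2$ respectively, the constant risks

$$\rho_{1,n}=\frac{n-1}{8n(2n-3)(1+s_n)^2},\qquad \rho_{2,n}=\frac1{n(1+s_n)^2}.$$

We use the following results from their paper.

(a) For $n\ge3$, the maximum risk of $\delta_{i,n}$ over all $F$ is $\rho_{i,n}$, and every linear rule has maximum risk at least $\rho_{i,n}$ over the Bernoulli distributions (their Theorems 3.1, 4.1 and 4.2).

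(b) In both problems a linear rule is minimax under $L_1$ for $n=2,3,5,6,\ldots,13$, and under $L_2$ for $2\le n\le11$ (their Theorems 3.1, 4.3, 4.5 and 4.6).

(c) Under $L_1$ with $n=4$ or $14\le n\le33$, and under $L_2$ with $12\le n\le31$, no prior satisfies the linear moment equations that make $\delta_{i,n}$ Bayes in the binomial problem. This was checked by computer (their Section 4.2).

On this evidence they suggested a sharp cutoff at 13 and at 11. Their computations cover finitely many $n$. Moreover, (c) does not by itself decide the nonparametric problem, where an improved rule has to work for every $F$.

Our first result, Theorem 4.1, establishes the cutoff: *in both problems, a linear rule is minimax only for the sample sizes listed in* (b). The second, Theorem 5.1, gives the minimax risk beyond the cutoff. As $n\to\infty$,

$$V_{i,n}=\rho_{i,n}-\exp\Big\{-\frac i8\sqrt n\log n+O(\sqrt n)\Big\},\qquad i=1,2, \tag{1.1}$$

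and the same formula holds for $V^\circ_{i,n}$. Thus the closed form $\rho_{i,n}$ agrees with the minimax risk to all orders in $1/n$, although it is never equal to it for $n\ge14$. The third result, Theorem 5.2, shows that raising the degree moderately does not restore minimaxity. For all sufficiently large $n$, no polynomial in $X_1,\ldots,X_n$ of degree at most $(\sqrt n\log n)/100$ is minimax. We do not obtain a closed form for a minimax rule beyond the cutoff, and we do not identify the $O(\sqrt n)$ term in (1.1).

The argument runs as follows. In Section 2, the gap $\rho_{i,n}-V^\circ_{i,n}$ is written as a weighted distance from $\delta_{i,n}$ to the Bayes rules, and the moment equations are reduced to a two-term recurrence. In Section 3, we show that the gaps in the two problems differ by a factor of at most $2000n^3$. In Section 4, a single $3\times3$ determinant shows that, for $n\ge32$, every Bayes rule for a nondegenerate symmetric prior departs from $\delta_{i,n}$ on some sample with nearly equal numbers of zeros and ones. In Section 5.1, a lower bound on the probability of such samples gives one half of (1.1). The other half comes from a hypergeometric prior constructed in Section 5.2. Polynomial estimators are treated in Section 5.3.

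Testing whether $\delta_{i,n}$ is Bayes by Hankel determinants is the method of Ferguson and Kuo, and the identity (3.1) below comes from an argument they attribute to Liggett. Brown, Chow and Fong (1992) proved a cutoff for a different rule: under squared error, the maximum likelihood estimator of the binomial variance is admissible for $n\le5$ and inadmissible for $n\ge6$. The use of a differential equation to produce a nearly least favorable prior is familiar from Levit (1980) and Bickel (1981). Sudijono, Dobriban and Tchetgen Tchetgen (2026) apply that idea to randomized experiments, where the best affine rule misses the minimax risk by an amount of order $n^{-4/3}$.

## 2. Bayes Rules for the Bernoulli Distributions, $n\ge4$.

In this section we restrict $F$ to be Bernoulli and compare the equalizer rule with the Bayes rules. From now on $n\ge4$ unless otherwise stated, the loss $L_i$ is fixed, and subscripts are dropped. Put

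$$\ell=i-1,\qquad K=\lfloor n/2\rfloor,\qquad \nu=n(n-1),\qquad G=\rho-V,\qquad G^\circ=\rho-V^\circ .$$

Write $\delta=a\tilde\theta+b$, where $b=b_n$ if $\ell=0$ and $b=0$ if $\ell=1$. Since $3/n\le s\le1$ and $0\le\tilde\theta\le1/3$, we have $1/2\le a<1$, $0\le b\le1/6$ and $0\le\delta\le1/2$.

Let $p=1-q$ be the success probability, so that $\theta=pq$, and let $W=\sum X_j$, so that $\tilde\theta=W(n-W)/\nu$. By sufficiency and convexity, we need only consider nonrandomized rules $d(W)$. Under $L_2$, a rule with finite maximum risk has $d(0)=d(n)=0$, and we impose this condition. With $I=\{\ell,\ldots,n-\ell\}$, the risk is then

$$R(p,d)=\sum_{w\in I}f_w(p)(d(w)-\theta)^2+\ell\,\theta(p^n+q^n),\qquad f_w(p)=\binom nw p^{w-\ell}q^{n-w-\ell}.$$

This is a polynomial in $p$, so we may allow $p\in[0,1]$ under either loss.

A rule is *symmetric* if $d(w)=d(n-w)$, and a prior is symmetric if it is invariant under $p\mapsto1-p$. For a prior $\pi$, let $r(\pi,d)$ denote the Bayes risk of $d$, and define

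$$M_w=\int f_w\,d\pi,\qquad d_\pi(w)=\frac1{M_w}\int\theta f_w\,d\pi,\qquad w\in I.$$

When $M_w=0$, put $d_\pi(w)=0$. Then $d_\pi$ is a Bayes rule.

**Lemma 2.1.** *The binomial problem has a symmetric minimax rule with values in $[0,1/4]$, and*

$$G^\circ=\min_\pi\sum_{w\in I}M_w(\delta(w)-d_\pi(w))^2, \tag{2.1}$$

*where the minimum is over symmetric priors and is attained.*

**Proof.** Truncating a rule to $[0,1/4]$ does not increase its risk. On the compact convex set $[0,1/4]^I$, the risk is convex in $d$ and jointly continuous in $(p,d)$. The minimax theorem (Sion (1958)) therefore provides a minimax rule and a least favorable prior, with $V^\circ=\max_\pi r(\pi,d_\pi)$. Both may be averaged with their reflections, because the maximum risk is convex in $d$ and the minimum Bayes risk is concave in $\pi$. Finally, $r(\pi,\delta)=\rho$, and the sum in (2.1) equals $r(\pi,\delta)-r(\pi,d_\pi)$. ∎

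It is convenient to use the parameter $x=4\theta\in[0,1]$. Define

$$A=\frac{b\nu}a,\qquad B=\frac{s\nu}4,\qquad C=B-A,$$

$$P(k)=A+k(n-k),\qquad Q(k)=B+k(n-\tfrac12-k).$$

Explicitly,

$$B=\tfrac12\sqrt{n(n-1)(n-\tfrac32)},\qquad C=\frac{n-2}{2n-3}\,B\ \text{ if }\ell=0,\qquad C=B\ \text{ if }\ell=1. \tag{2.2}$$

With $(w)_k=w(w-1)\cdots(w-k+1)$, let

$$h_k(w)=4^k\,\frac{(w)_k(n-w)_k}{(n)_{2k}},\qquad 0\le k\le K.$$

Then $E_ph_k(W)=x^k$. The function $h_k$ is positive for $k\le w\le n-k$ and zero at the other points of $\{0,\ldots,n\}$. Hence $h_0,\ldots,h_K$ form a basis of the symmetric functions on this set.

**Lemma 2.2.** *For $0\le k\le K$,*

$$E_p[(\delta(W)-\theta)h_k(W)]=\frac a\nu\big(P(k)x^k-Q(k)x^{k+1}\big). \tag{2.3}$$

*Consequently, if $h$ is symmetric and $g(x)=E_ph(W)$, then $E_p[(\delta-\theta)h]=(a/\nu)Tg$, where*

$$Tg=P(\mathcal D)g-xQ(\mathcal D)g,\qquad \mathcal D=x\frac d{dx}.$$

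**Proof.** Since $w(n-w)=(w-k)(n-w-k)+k(n-k)$, the factorial moments of the binomial distribution give

$$E_p[W(n-W)h_k(W)]=\tfrac14(n-2k)(n-2k-1)x^{k+1}+k(n-k)x^k.$$

Now use $(n-2k)(n-2k-1)=\nu-4k(n-\frac12-k)$ and $1/a-1=s$ to obtain (2.3). The second assertion follows by linearity. ∎

## 3. Reduction to the Bernoulli Case for the Gap.

In this section we show that an improvement on $\delta$ in the binomial problem yields an improvement in the nonparametric problem. Let $D=(X_1-X_2)^2$, and let $\mu_4$ be the fourth central moment of $F$. Since $ED=2\theta$ and $ED^2=2\mu_4+6\theta^2$,

$$\Delta:=\theta-3\theta^2-\mu_4=\tfrac12E[D(1-D)]\ge0. \tag{3.1}$$

The variance of $\tilde\theta$ is $\mu_4/n-(n-3)\theta^2/\nu$. Comparing $F$ with a Bernoulli distribution of the same variance, for which $\Delta=0$, gives

$$R(F,\delta)=\rho-\frac{a^2}n\,\frac{\Delta}{\theta^{\ell}}. \tag{3.2}$$

The last term leaves room to perturb $\delta$, and the next lemma shows that it leaves enough.

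**Lemma 3.1.** *For every $F$ on $[0,1]$ there is an interval $S$ such that, with $\xi_j=1_S(X_j)$,*

$$E\big|(X_1-X_2)^2-(\xi_1-\xi_2)^2\big|\le400\Delta.$$

**Proof.** Reflecting $F$ if necessary, assume $\Pr(X_1\ge1/2)\ge1/2$. Take $S=[0,1/4)$ and $S'=[1/4,3/8)$.

If $\xi_1=\xi_2$, then $D\le9/16$, so $D\le\frac{16}7D(1-D)$. If $\xi_1\ne\xi_2$ and neither observation lies in $S'$, then $D\ge1/64$, so $1-D\le64D(1-D)$. The expectation in the lemma is therefore at most $128\Delta+2F(S')$.

If one observation lies in $S'$ and the other is at least $1/2$, then $1/64\le D\le9/16$, so $D(1-D)\ge1/66$. This event has probability at least $F(S')$. Hence $F(S')\le132\Delta$, and the expectation is at most $392\Delta$. ∎

**Theorem 3.1.** *For $n\ge4$ and either loss,*

$$\frac{G^\circ}{2000\,n^3}\le G\le G^\circ .$$

**Proof.** The upper bound says that $V\ge V^\circ$. For the lower bound, let $\delta+h$ be the minimax rule of Lemma 2.1, so that $|h|\le1/2$. The points $w(n-w)/\nu$, $0\le w\le K$, are at least $1/\nu$ apart. Define $H$ on $[0,1/3]$ by $H(w(n-w)/\nu)=h(w)$, interpolating linearly between these points and taking $H$ constant after the last. Then $|H|\le1/2$, and $H$ has Lipschitz constant at most $\nu$.

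Put $\epsilon=1/(2000n^3)$ and $\delta'=\delta+\epsilon H(\tilde\theta)$. We have

$$\theta^\ell\big(R(F,\delta')-R(F,\delta)\big)=\epsilon E_F\Psi(\tilde\theta,\theta),\qquad \Psi(t,\theta)=2(at+b-\theta)H(t)+\epsilon H(t)^2 .$$

On $[0,1/3]\times[0,1/4]$, the function $\Psi$ has Lipschitz constant at most $1+2\nu\le2n^2$ in $t$ and at most $1$ in $\theta$. By convexity, $\delta'$ has risk at most $\rho-\epsilon G^\circ$ at the Bernoulli distributions. Thus, writing $\theta_p=p(1-p)$,

$$E_p\Psi(\tilde\theta,\theta_p)\le-G^\circ\theta_p^\ell,\qquad 0\le p\le1.$$

When $\ell=1$ and $p\in\{0,1\}$, both sides vanish because $H(0)=0$.

Given $F$, take $\xi_1,\ldots,\xi_n$ from Lemma 3.1. They form a Bernoulli sample with $p=F(S)$. The sample variance is the average of $(X_j-X_k)^2/2$ over pairs, so

$$E|\tilde\theta(\mathbf X)-\tilde\theta(\boldsymbol\xi)|\le200\Delta,\qquad|\theta-\theta_p|\le200\Delta.$$

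Since $0\le G^\circ\le1$, it follows that

$$E_F\Psi(\tilde\theta,\theta)\le-G^\circ\theta^\ell+200(2n^2+2)\Delta\le-G^\circ\theta^\ell+500n^2\Delta.$$

But $500n^2\epsilon=1/(4n)\le a^2/n$. By (3.2), $R(F,\delta')\le\rho-\epsilon G^\circ$ for every $F$. ∎

## 4. The Cutoff for Linear Estimators.

If $\delta$ were Bayes, (2.3) would force certain ratios of consecutive prior moments to equal $r_k=P(k)/Q(k)$. We show that the last four of these ratios are incompatible with any prior. Let

$$\Phi(v_0,v_1,v_2,v_3)=\det\begin{pmatrix}1&v_0&v_0v_1\\1&v_1&v_1v_2\\1&v_2&v_2v_3\end{pmatrix}=v_2(v_1-v_0)(v_3-v_2)-v_0(v_2-v_1)^2 .$$

**Lemma 4.1.** *For $n\ge32$ and either loss,*

$$\Phi(r_{K-3},r_{K-2},r_{K-1},r_K)\le-\frac1{20n^5}.$$

**Proof.** By (2.2), for $n\ge32$,

$$0.48n^{3/2}\le B\le0.5n^{3/2},\qquad C\ge0.49B\ge0.235n^{3/2}.$$

Note that $Q(k)-P(k)=C-k/2$. For $K-3\le k\le K$, it follows that

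$$0.238n^2\le\frac{n^2-49}4\le P(k)\le Q(k)\le B+\frac{n^2}4\le0.34n^2. \tag{4.1}$$

In particular, $0.7\le r_k\le1$ for these $k$.

From $1-r_k=(C-k/2)/Q(k)$ we compute

$$r_k-r_{k-1}=\frac{U_k}{Q(k)Q(k-1)},\qquad U_k=\frac B2+C\big(n+\tfrac12-2k\big)+\frac{k(k-1)}2 .$$

These quantities are positive for $1\le k\le K$. The determinant in the lemma equals

$$r_{K-3}(r_{K-1}-r_{K-2})^2(\Lambda-1),\qquad \Lambda=\frac{P(K-1)}{P(K-3)}\cdot\frac{Q(K-2)}{Q(K)}\cdot\frac{U_{K-2}U_K}{U_{K-1}^2}. \tag{4.2}$$

Let $j=n-2K\in\{0,1\}$. Then $P(K-1)-P(K-3)=8+2j$ and $Q(K)-Q(K-2)=3+2j$. By (4.1), the logarithm of the product of the first two factors of $\Lambda$ is at most

$$\frac1{n^2}\Big(\frac{8+2j}{0.238}-\frac{3+2j}{0.34}\Big)\le\frac{28}{n^2}.$$

For the third factor, put $U=U_{K-1}$ and $J=2C-K+\frac32$. Then $U_{K-2}=U+\frac12+J$ and $U_K=U+\frac12-J$, so the third factor is

$$1+\frac1U+\frac1{4U^2}-\frac{J^2}{U^2}.$$

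The bounds on $B$ and $C$ give

$$J\ge1.6C,\qquad 0.095n^2\le\frac{(n-3)(n-5)}8\le U\le4.53C+\frac{n^2}8\le1.34C\sqrt n .$$

The logarithm of the third factor is therefore at most $11/n^2-1.4/n$. Altogether,

$$\log\Lambda\le\frac{39}{n^2}-\frac{1.4}n\le-\frac1{6n},$$

and so $\Lambda-1\le-1/(7n)$. Finally, $r_{K-1}-r_{K-2}\ge0.095n^2/(0.34n^2)^2\ge0.8/n^2$. Substitution in (4.2) gives the bound $-0.064\,n^{-5}$. ∎

**Lemma 4.2.** *Let $n\ge32$, and let $\pi$ be a symmetric prior that is not concentrated on $\{0,1\}$. Then*

$$\max_{K-3\le w\le K}|d_\pi(w)-\delta(w)|>n^{-8}.$$

**Proof.** Call this maximum $\varepsilon$. By symmetry, $|d_\pi(w)-\delta(w)|\le\varepsilon$ for $K-3\le w\le n-K+3$. For $k\ge\ell$, put

$$m_k=4^\ell\int x^{k-\ell}\,d\pi>0,\qquad t_k=m_{k+1}/m_k\in[0,1].$$

Let $K-3\le k\le K$. Divide the identities $E_ph_k=x^k$ and (2.3) by $\theta^\ell$, and integrate with respect to $\pi$. This yields

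$$m_k=\sum_{w\in I}M_wh_k(w),$$

$$\frac a\nu\big(P(k)m_k-Q(k)m_{k+1}\big)=\sum_{w\in I}M_wh_k(w)(\delta(w)-d_\pi(w)).$$

Since $h_k$ is nonnegative and vanishes outside $[k,n-k]$, the last sum is at most $\varepsilon m_k$ in absolute value. By (4.1),

$$|t_k-r_k|\le\frac{\varepsilon\nu}{aQ(k)}\le9\varepsilon .$$

The matrix $(m_{K-3+j+k})_{0\le j,k\le2}$ is a Gram matrix, so its determinant is nonnegative. Dividing each row by its first entry shows that $\Phi(t_{K-3},\ldots,t_K)\ge0$. On $[0,1]^4$, the function $\Phi$ has Lipschitz constant at most $10$ in the maximum norm. Lemma 4.1 now gives $90\varepsilon\ge1/(20n^5)$, whence $\varepsilon>n^{-8}$. ∎

**Theorem 4.1.** *Let $n\ge2$. In both the nonparametric and the binomial problem, some linear function of $\tilde\theta_n$ is minimax under $L_1$ if and only if $n\in\{2,3,5,6,\ldots,13\}$, and under $L_2$ if and only if $n\le11$. For all other $n$, the rule $\delta_{i,n}$ is inadmissible in the binomial problem.*

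**Proof.** Sufficiency is statement (b) of Section 1. Suppose $n$ is not in the list for the given loss. We first show that $G^\circ>0$.

If $G^\circ=0$, Lemma 2.1 provides a symmetric prior with

$$\int(\delta(w)-\theta)f_w\,d\pi=0\qquad\text{for all }w\in I.$$

These are the moment equations (4.5) and (4.7) of Ferguson and Kuo, so (c) rules this out for $n\le31$. Let $n\ge32$. If $\pi$ is concentrated on $\{0,1\}$, the integral is positive at $w=\ell$. Otherwise every $M_w$ is positive and $d_\pi=\delta$ on $I$, which contradicts Lemma 4.2.

Thus $G^\circ>0$, and Theorem 3.1 gives $V^\circ\le V<\rho$. By (a), no linear rule is minimax in either problem. In the binomial problem, a minimax rule dominates $\delta$, because the risk of $\delta$ is identically $\rho$. ∎

## 5. The Minimax Risk Beyond the Cutoff.

Throughout this section $n$ is sufficiently large, and the constants implied by $O(\cdot)$ are absolute. We prove the following theorem.

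**Theorem 5.1.** *For $i=1,2$, as $n\to\infty$, each of $\rho_{i,n}-V_{i,n}$ and $\rho_{i,n}-V^\circ_{i,n}$ has the form*

$$\exp\Big\{-\frac i8\sqrt n\log n+O(\sqrt n)\Big\}.$$

By Theorem 3.1, it is enough to treat $G^\circ$. We bound it from below in Section 5.1 and from above in Section 5.2.

### 5.1 A Lower Bound for the Gap.

Lemma 4.2 locates a discrepancy between $d_\pi$ and $\delta$ near $w=n/2$. To use it in (2.1), we must show that a prior whose Bayes rule follows $\delta$ cannot make $M_w$ too small there. Define

$$\varphi(\theta)=\frac{1-\sqrt{1-4\theta}}{1+\sqrt{1-4\theta}}=\theta+2\theta^2+5\theta^3+\cdots,\qquad0\le\theta\le\tfrac14 .$$

The coefficients are the Catalan numbers. So $\varphi$ is increasing and convex, and $\varphi(\theta)\ge\theta$.

**Lemma 5.1.** *There is a sequence $\eta_n=\exp\{-\frac i8\sqrt n\log n+O(\sqrt n)\}$ with the following property. Let $\pi$ be any prior, and let $\ell\le w_0\le w_1\le K+4$. If $M_{w_0}\ge1/(n+1)$ and*

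$$d_\pi(w)\ge\delta(w)-n^{-8}\qquad\text{for }w_0\le w<w_1,$$

*then $M_{w_1}\ge\eta_n$.*

**Proof.** We have $\varphi(pq)=\min(p,q)/\max(p,q)$, and hence $f_{w+1}(p)\ge\frac{n-w}{w+1}\varphi(\theta)f_w(p)$. Integrating and applying Jensen's inequality gives

$$M_{w+1}\ge\chi_wM_w,\qquad\chi_w=\frac{n-w}{w+1}\,\varphi(d_\pi(w)). \tag{5.1}$$

We bound $\chi_w$ for $w_0\le w<w_1$. The value $w=0$ occurs only when $\ell=0$, and then $\chi_0\ge n(b-n^{-8})\ge1$. For $K\le w\le K+3$, we have $\delta(w)=1/4+o(1)$, so $\chi_w\ge1/16$.

For $1\le w\le K-1$, put $z=1-2w/n$ and

$$\kappa=1-a-4b=\frac i{\sqrt n}+O(1/n).$$

Now $4\delta(w)=a(1-z^2)n/(n-1)+4b$, and $a(1-z^2)/(n-1)\ge2/n^2\ge4n^{-8}$. Therefore

$$4d_\pi(w)\ge(1-\kappa)(1-z^2)=1-\zeta^2,\qquad\text{where }\ \zeta=\sqrt{z^2+\kappa(1-z^2)} .$$

Thus $\varphi(d_\pi(w))\ge(1-\zeta)/(1+\zeta)$. Since $(n-w)/w=(1+z)/(1-z)$,

$$\chi_w\ge\frac w{w+1}(1-\kappa)\Big(\frac{1+z}{1+\zeta}\Big)^2\ge\frac w{w+1}(1-\kappa)e^{-2(\zeta-z)} . \tag{5.2}$$

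Each of the lower bounds in (5.2) is at most $1$, so any partial product of them is at least their product over all $1\le w\le K-1$.

To estimate that product, note that $\zeta-z\le\min\{\sqrt\kappa,\kappa/(2z)\}$ and $z\ge2(K-w)/n$. Splitting the sum below at $j=n\sqrt\kappa$ gives

$$\sum_{w=1}^{K-1}2(\zeta-z)\le\sum_{j=1}^n\min\Big\{2\sqrt\kappa,\frac{\kappa n}{2j}\Big\}\le\frac{\kappa n}4\log\frac1\kappa+\frac52\kappa n=\frac i8\sqrt n\log n+O(\sqrt n).$$

The factors $w/(w+1)$ have product at least $1/n$, and the factors $1-\kappa$ have product $e^{-O(\sqrt n)}$. Iterating (5.1) proves the lemma. ∎

**Proof of the lower bound in Theorem 5.1.** Let $\pi$ attain the minimum in (2.1), and suppose that $G^\circ\le n^{-16}\eta_n$. Then

$$M_w\ge\eta_n\quad\text{implies}\quad|d_\pi(w)-\delta(w)|\le n^{-8}. \tag{5.3}$$

The sum $\sum_{w\in I}f_w(p)$ equals $1$ if $\ell=0$, and equals $(1-p^n-q^n)/\theta\ge2$ if $\ell=1$. By symmetry, some $w_0\le K$ in $I$ has $M_{w_0}\ge1/(n+1)$.

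Applying Lemma 5.1 and (5.3) alternately, we find by induction that both inequalities in (5.3) hold for $w_0\le w\le K+4$. By symmetry, they also hold for $K-3\le w\le K$. In particular $M_K>0$, so $\pi$ is not concentrated on $\{0,1\}$. This contradicts Lemma 4.2. Hence $G^\circ>n^{-16}\eta_n$. ∎

### 5.2 A Nearly Least Favorable Prior.

We solve the differential equation associated with Lemma 2.2, and cut off the resulting density at a point where it is still positive but already very small. Write $\|h\|=\max_{0\le w\le n}|h(w)|$.

**Lemma 5.2.** *There are a symmetric prior $\pi$ and a number $\tau_n\le\exp\{-\frac i8\sqrt n\log n+O(\sqrt n)\}$ such that*

$$r(\pi,\delta+h)\ge\rho+\sum_{w\in I}M_wh(w)^2-\tau_n\|h\| \tag{5.4}$$

*for every symmetric $h$, subject to $h(0)=0$ if $\ell=1$. Moreover, $M_w\ge e^{-O(\sqrt n)}$ for $n/8\le w\le n/4$.*

**Proof.** Let $\alpha\ge0$ solve $\alpha(n+\alpha)=A$, so that $P(k)=(k+\alpha)(n+\alpha-k)$. If $\ell=0$, then $\alpha=\sqrt n/4+O(1)$, and if $\ell=1$, then $\alpha=0$. Put

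$$\sigma=n+\alpha,\qquad c=n+2\alpha+1,\qquad\lambda=Q(\sigma)=C-\sigma/2,\qquad\gamma=\lambda/c .$$

By (2.2), $\gamma=i\sqrt n/4+O(1)$. In particular, $\gamma>1/2$.

Define $y(x)=\sum_{j\ge0}y_jx^j$ for $|x|<1$ by $y_0=1$ and

$$(j+1)(j+c)\,y_{j+1}=\big(j(j+c-\tfrac12)-\lambda\big)y_j .$$

This is a hypergeometric series, and it satisfies

$$x(1-x)y''+\big(c-(c+\tfrac12)x\big)y'+\lambda y=0. \tag{5.5}$$

Since $P(\sigma)=0$, $P(\sigma+j+1)=-(j+1)(j+c)$ and $Q(\sigma+j)=\lambda-j(j+c-\frac12)$, the function $\psi=x^\sigma y$ satisfies $T\psi=0$ on $(0,1)$.

We next show that $y$ is positive on $[0,x_1]$, where $x_1=c/(c+4\gamma)$. As long as $y>0$, equation (5.5) shows that $u=-(1-x)y'/y$ satisfies

$$x(1-x)u'=xu(u-\tfrac12)-c(1-x)(u-\gamma),\qquad u(0)=\gamma .$$

Here $u'(0)=\gamma(\gamma-\frac12)/(c+1)>0$. For $0<x\le x_1$, the right side is positive when $u=\gamma$. When $u=2\gamma$, it is less than $\gamma(4\gamma x-c(1-x))\le0$. Therefore $u$ stays in $[\gamma,2\gamma]$, and a bounded $u$ prevents $y$ from reaching zero. Integration gives

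$$(1-x)^{2\gamma}\le y(x)\le(1-x)^\gamma,\qquad0\le x\le x_1. \tag{5.6}$$

Let $\pi$ be the symmetric prior under which $x$ has density

$$Z^{-1}x^{\alpha+\ell-1}(1-x)^{-1/2}y(x),\qquad0<x<x_1,$$

where $Z$ is the normalizing constant. We have $1\le\alpha+\ell=O(\sqrt n)$, $\gamma=O(\sqrt n)$ and $x_1\to1$. By (5.6), $e^{-O(\sqrt n)}\le Z\le2$, and the density is at least $e^{-O(\sqrt n)}$ on $[1/4,7/8]$.

Let $g(x)=E_ph(W)$ and $\omega(x)=x^{-n}(1-x)^{-1/2}$. The density above equals $Z^{-1}x^{\ell-1}\omega\psi$, so Lemma 2.2 gives

$$r(\pi,\delta+h)=\rho+\sum_{w\in I}M_wh(w)^2+\frac{2\cdot4^\ell a}{\nu Z}\int_0^{x_1}(Tg)\,\omega\psi\,\frac{dx}x . \tag{5.7}$$

Direct differentiation shows that

$$Tg=-\omega^{-1}\mathcal D\big((1-x)\omega\,\mathcal Dg\big)+(A-Bx)g.$$

Since $T\psi=0$, it follows that $\omega\psi\,Tg=-\mathcal D\big((1-x)\omega(\psi\mathcal Dg-g\mathcal D\psi)\big)$. The integral in (5.7) is therefore

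$$-\Big[x^\alpha(1-x)^{1/2}y\,\Big\{\mathcal Dg-\Big(\sigma-\frac{xu}{1-x}\Big)g\Big\}\Big]_0^{x_1}. \tag{5.8}$$

The contribution at $0$ vanishes. If $\ell=0$, this is because $\alpha>0$. If $\ell=1$, it is because $g$ is a polynomial with $g(0)=h(0)=0$.

At $x_1$, we have $xu/(1-x)\in[c/4,c/2]\subset[0,\sigma]$. Also $|g|\le\|h\|$, and

$$(1-x)^{1/2}|\mathcal Dg|=\theta\Big|\frac{d}{dp}E_ph(W)\Big|=\big|E_p[(W-np)h(W)]\big|\le n\|h\| .$$

By (5.6), the absolute value of (5.8) is at most $3n(1-x_1)^\gamma\|h\|$. Thus (5.4) holds with $\tau_n=24(1-x_1)^\gamma/Z$. The stated bound on $\tau_n$ follows from $\log(1-x_1)=-\frac12\log n+O(1)$ and $\gamma=i\sqrt n/4+O(1)$.

Finally, let $n/8\le w\le n/4$. On $w/n\le p\le(w+1)/n$, the prior density of $p$ is at least $e^{-O(\sqrt n)}$. The binomial probability of $w$ is at least $1/(n+1)$ at $p=w/n$, where $w$ is a mode. Its logarithmic derivative, $(w-np)/(pq)$, is bounded by $10$ in absolute value on this interval. Hence $f_w(p)\ge1/(2n+2)$ there, and $M_w\ge e^{-O(\sqrt n)}$. ∎

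**Proof of the upper bound in Theorem 5.1.** Apply (5.4) to the minimax rule $\delta+h$ of Lemma 2.1, for which $\|h\|\le1/2$. Then $V^\circ\ge r(\pi,\delta+h)\ge\rho-\tau_n/2$, so $G^\circ\le\tau_n/2$. ∎

### 5.3 Polynomial Estimators.

The quadratic term in (5.4) forces any improvement on $\delta$ to be extremely close to $\delta$ on $n/8\le w\le n/4$. A polynomial of low degree must then be close to $\delta$ everywhere, and so can gain very little.

**Theorem 5.2.** *Let $n$ be sufficiently large and $2\le N\le n/32$. Under $L_i$, every polynomial in $X_1,\ldots,X_n$ of degree at most $N$ has maximum risk over the Bernoulli distributions at least*

$$\rho_{i,n}-\exp\Big\{-\frac i4\sqrt n\log n+11N+O(\sqrt n)\Big\}.$$

*Consequently, for all sufficiently large $n$ and either loss, no polynomial of degree at most $(\sqrt n\log n)/100$ is minimax in the nonparametric problem or in the binomial problem.*

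**Proof.** We may assume that the maximum risk over the Bernoulli distributions is $\rho-\Gamma$ with $\Gamma>0$. Restrict the estimator to $\{0,1\}^n$, and average it over permutations of the observations and over the reflection that replaces every $X_j$ by $1-X_j$. This does not increase the maximum risk. The result is a symmetric rule $\delta+h$, where $h$ is a polynomial in $W$ of degree at most $N$, and $h(0)=0$ if $\ell=1$. By (5.4),

$$\Gamma+\sum_{w\in I}M_wh(w)^2\le\tau_n\|h\|. \tag{5.9}$$

Put $k=\lfloor n/(16N)\rfloor\ge n/(32N)$. The integers $w_j=\lceil n/8\rceil+jk$, $0\le j\le N$, lie in $[n/8,n/4]$. Lagrange interpolation at these points gives

$$\|h\|\le\sum_{j=0}^N\frac{(n/k)^N}{j!\,(N-j)!}\,|h(w_j)|\le(64e)^N\max_j|h(w_j)| .$$

Since $(64e)^2<e^{11}$, the lower bound on $M_w$ in Lemma 5.2 and (5.9) yield

$$\|h\|^2\le e^{11N+O(\sqrt n)}\,\tau_n\|h\|.$$

Using (5.9) once more, $\Gamma\le\tau_n\|h\|\le\tau_n^2e^{11N+O(\sqrt n)}$. This is the first assertion.

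Take $N=\lfloor(\sqrt n\log n)/100\rfloor$. Since $11/100<1/8$, Theorem 5.1 shows that $\Gamma<G\le G^\circ$ for all sufficiently large $n$. The maximum risk of the estimator therefore exceeds both $V$ and $V^\circ$. ∎
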